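\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mydef}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}_D}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pn}[1]{\lVert #1\rVert_{\mathrm{pl}}}

\title{A Sparsity Threshold for Quantum Speedup\\ in Training Sparse Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms can train Sparse Support Vector Machines in time that scales as the square root of the number of features, $p$. We determine how sparse the resulting model can be. Suppose that $k$ bounded features separate the training set with $L_1$ margin $\gamma$, and let $s^*=2\ln(1/\eps)/\gamma^2$. For any fixed $\eta>0$, quantum boosting finds a model with training error below $\eps$ and $(1+\eta)s^*$ features, with square-root dependence on $p$. We prove that, for small $\gamma$ and $\eps$, finding one with $(1-\eta)s^*$ features takes $p^{1-O(1/k)}/\poly(s^*)$ quantum queries, even when $s^*$ is much larger than $k$. For $\eps$-minimizers of the Sparse SVM objective with regularization constant $\lambda$, the same jump occurs at $\Theta(1/(\lambda\eps)^2)$ features. On the truncated subgaussian problems for which Quantum Sparse SVM was proposed, our lower bounds are linear in $p$ up to logarithmic factors. We also locate the jump for the Lasso, and for set cover, where it occurs at the greedy approximation ratio. All lower bounds are unconditional.
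\end{abstract}

\section{Introduction}

A sparse classifier is valued for the short list of features it uses as much as for its predictions. If ten genes out of twenty thousand suffice to distinguish two subtypes of a disease, a model that uses five hundred is a poor substitute, even if it is equally accurate.

Saeedi and Arodz \cite{SA} proposed training the $L_1$-regularized Support Vector Machine, or Sparse SVM, with a quantum linear programming (LP) solver \cite{vAG}. They identified a family of problems, called truncated subgaussian, in which $O(\log p)$ of the $p$ features determine an accurate classifier and training on $m=O(p)$ samples takes time $\tilde O(\sqrt{m+p})$ at fixed accuracy. Square-root dependence on $p$ was later obtained for the Lasso as well \cite{CdW}. Unstructured search shows that this running time cannot be improved by more than logarithmic factors.

Here we ask whether the \emph{model} can be improved. The result of \cite{SA} assumes that a very sparse classifier exists, but guarantees only a model with a near-optimal objective value. Boosting and random sparsification limit the size of the output, yet their bounds depend on the margin or on the $L_1$ norm, and gain nothing from the existence of a much sparser solution. One would like a quantum algorithm that keeps the quadratic speedup and returns a model not much larger than the best one. We show that there is no such algorithm.

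\subsection{Our Contribution}

Throughout, $k$ is the size of a model that is promised to exist, and $s\geq k$ is the number of features the algorithm may use. For four problems we find the value of $s$ at which quantum query complexity changes from square-root to almost linear in $p$.

\begin{center}
\begin{tabular}{llll}
\toprule
Goal & Threshold for $s$ & Located within & Lower bound\\
\midrule
Error below $\eps$ at margin $\gamma$ & $2\ln(1/\eps)/\gamma^2$ & factor $1\pm\eta$ & Theorem \ref{thm:sharp}\\
$\eps$-minimizer of Sparse SVM & $1/(\lambda\eps)^2$ & constant factor & Theorem \ref{thm:svm}\\
$\eps$-minimizer of Lasso & $1/\eps$ & constant factor & Corollary \ref{cor:lasso}\\
Set cover, $m=p$, $k=\Theta(\log^2p)$ & $k\ln m$ & factor $1\pm\eta$ & Theorem \ref{thm:cover}\\
\bottomrule
\end{tabular}
\end{center}

The algorithms above these thresholds are assembled from known parts. Our contribution is the lower bounds. In the first three rows they have the form $p^{1-O(1/k)}/\poly(s)$, and for the two classification problems we show that the exponent $1-\Theta(1/k)$ is correct. They hold at constant accuracy, for data whose entries take at most four values. In this regime, the lower bounds previously known to us for $L_1$-regularized models grow only as $\sqrt p$ \cite{SA,CdW}.

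For example, there are truncated subgaussian problems in which about $8\ln p$ features classify every sample correctly. A perfect classifier with $4.01\ln^2p$ features can be found in time $\tilde O(\sqrt p)$. Finding one with $3.99\ln^2p$ features takes $\tilde\Omega(p)$ queries.

In our hard instances, every feature is a weak copy of the class variable plus noise, and there are $k$ planted features whose noise cancels exactly. Cancellation forces the planted features to be pairwise correlated, so they cannot be hidden by independence as in the $k$-sum problem \cite{BS}. We hide them among many small sets of features with the same correlations. The main technical result, Lemma \ref{lem:hide}, shows that a quantum algorithm then needs almost linearly many queries to name even one planted feature.

\section{Background on Margins and Sparse Linear Models}
\label{sec:back}

A training set consists of $m$ samples $(x_i,y_i)\in[-1,1]^p\times\{-1,1\}$, and $x_i^j$ denotes feature $j$ of sample $i$. A model $\beta\in\mathbb{R}^p$ is \emph{$s$-sparse} if it has at most $s$ non-zero weights. Its training error $\herr(\beta)$ is the fraction of samples with $y_i\beta^Tx_i\leq0$, and $\err(\beta)$ is the probability of that event under a distribution $D$. Training error below $1/m$ means perfect separation.

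A training set is \emph{$(k,\gamma)$-separable} if some $k$-sparse $\beta^\star$ with $\lVert\beta^\star\rVert_1=1$ has $y_i{\beta^\star}^Tx_i\geq\gamma$ for all $i$. The Sparse SVM objective is
\begin{align*}
\hat L(\beta)=\frac1m\sum_{i=1}^m\max(0,1-y_i\beta^Tx_i)+\lambda\lVert\beta\rVert_1,
\end{align*}
and $L_D$ is the same expression with the average replaced by expectation under $D$. An \emph{$\eps$-minimizer} has $\hat L(\beta)\leq\min\hat L+\eps$. The notation $\tilde O,\tilde\Omega$ hides factors polylogarithmic in the parameters. Constants, including the exponents of logarithms, may depend on a fixed $\eta\in(0,1)$.

We use three standard facts. In the first two, the samples are drawn independently from $D$.
\begin{itemize}
\item[(F1)] With probability at least $0.99$, every $s$-sparse $\beta$ satisfies
\begin{align*}
\err(\beta)\leq2\,\herr(\beta)+\frac{4}{m}\big(s\ln(p(2m+1))+6\big).
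\end{align*}
This is the relative deviation bound \cite[Theorem 5.1]{BBL}, applied to a class that produces at most $p^s(2m+1)^s$ patterns on $2m$ points.
\item[(F2)] Let $\phi(y,\cdot)$ be a loss that is $G$-Lipschitz on $[-R,R]$, with $\phi(y,0)$ independent of $y$. With probability at least $0.99$, the empirical and expected values of $\phi(y,\beta^Tx)$ differ by $O(GR\sqrt{\ln(2p)/m})$, uniformly over $\lVert\beta\rVert_1\leq R$. This is the Rademacher bound for the $L_1$ ball \cite{KST}.
\item[(F3)] Let $f_1,\dots,f_h$ be nonnegative functions of independent random variables, with each variable affecting at most $b$ of the functions. Then $\E\prod_gf_g\leq\prod_g(\E f_g^b)^{1/b}$. This is Finner's inequality \cite{Finner}.
\end{itemize}

\section{Training Models of Bounded Size in Sublinear Time}

\subsection{Data Access Model}

As in \cite{SA}, an algorithm may apply $|i,j,v\rangle\mapsto|i,j,v\oplus x_i^j\rangle$ in superposition, and has similar access to the classes. It must return a classical description of a model, and succeed with probability at least $2/3$ on every input that meets the promise. Running times assume quantum-read, classical-write memory.

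Our lower bounds count only queries. They remain valid if the classes are given for free and one query returns the whole column $(x_1^j,\dots,x_m^j)$. In that stronger model, $p$ classical queries reveal the entire input.

\subsection{Boosting and Sparsification}

The following theorem combines boosting \cite{FS} and Maurey's sampling argument \cite{Pisier} with known quantum subroutines. Neither part makes use of a sparse optimum.

\begin{theorem}
\label{thm:upper}
(a) Let $1/m\leq\eps<1$ and $s^*=2\ln(1/\eps)/\gamma^2$. On any $(p,\gamma)$-separable training set, a $\lceil(1+\eta)s^*\rceil$-sparse model with training error below $\eps$ can be found in quantum time $\tilde O((\sqrt m+\sqrt p)\,\poly(1/\gamma))$.

(b) Let $\lambda,\eps\in(0,1]$. On any training set, a $\lceil(40/(\lambda\eps))^2\rceil$-sparse $\eps$-minimizer of $\hat L$ can be found in quantum time $\tilde O(\sqrt p\,\poly(1/(\lambda\eps)))$.
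\end{theorem}
\begin{proof}
(a) Put $\alpha=(1-\eta/4)\gamma$ and start from $\beta=0$. In each round, give sample $i$ probability proportional to $\exp(-y_i\beta^Tx_i)$. By separability, one of the $2p$ variables $\pm yx^j$ has mean at least $\gamma$ under this distribution.

One draw from the distribution, with negligible error in total variation, costs $\tilde O((1+\lVert\beta\rVert_1)\sqrt m)$ \cite[Lemma 8]{vAG}. After $\tilde O(1/\gamma^2)$ draws, all $2p$ empirical means are accurate to within $\eta\gamma/8$ with high probability. Maximum finding \cite{DH} evaluates $\tilde O(\sqrt p)$ of them and returns a signed feature whose true mean is at least $\alpha$. Add $\pm\alpha$ to its weight.

By Hoeffding's lemma, this multiplies $\frac1m\sum_i\exp(-y_i\beta^Tx_i)$ by at most $e^{-\alpha^2+\alpha^2/2}$. That average starts at one and bounds the training error. After $\lceil(1+\eta)s^*\rceil$ rounds it is at most $\eps^{(1+\eta)(1-\eta/4)^2}<\eps$.

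(b) Draw $m'=O(\ln(2p)/(\lambda\eps)^2)$ random training samples. By (F2), their objective is within $\eps/8$ of $\hat L$ on the ball $\lVert\beta\rVert_1\leq2/\lambda$. This ball contains all $1$-minimizers of both objectives.

The Sparse SVM linear program for the subsample has optimal primal and dual solutions of $L_1$ norm at most $R=m'+1/\lambda$ and $1$, respectively. The solver of \cite{vAG} achieves objective error and constraint violation $\eps/8$ in time $\tilde O(\sqrt{m'+p}\,(R/\eps)^3)$. This gives an $\eps/4$-minimizer $\beta$ for the subsample, which is an $\eps/2$-minimizer of $\hat L$.

If $\beta\neq0$, draw $s=\lceil(40/(\lambda\eps))^2\rceil$ features independently with probabilities $|\beta_j|/\lVert\beta\rVert_1$. Starting from $\tilde\beta=0$, add $\mathrm{sign}(\beta_j)\lVert\beta\rVert_1/s$ to $\tilde\beta_j$ for each draw $j$. Then $\lVert\tilde\beta\rVert_1=\lVert\beta\rVert_1$, and $\E|(\tilde\beta-\beta)^Tx_i|\leq\lVert\beta\rVert_1/\sqrt s\leq\eps/20$ for each $i$. By Markov's inequality, $\hat L(\tilde\beta)\leq\hat L(\beta)+\eps/2$ with probability at least $0.9$.
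\end{proof}

Part (b) has no polynomial dependence on $m$. Thus the $\Omega(m)$ bound of \cite[Theorem 1]{SA} does not extend to constant additive error, as stated there, when the features are bounded and $\lambda$ is constant. That extension relies on a gapped majority problem, which sampling solves. We do not use it.

\section{Lower Bounds for Complexity of Training Sparser Models}

We first describe the hard instances and derive the two main theorems. The lemmas they rely on are proved in Section \ref{sec:lemmas}.

\subsection{Noise-Cancelling Classification Problems}

Each feature will be determined by a short random tag. Features whose tags share a symbol will share part of their noise.

\begin{mydef}
\label{def:tags}
Fix integers $p\geq k\geq b\geq2$ and $s\geq1$, and let $0<\kappa\leq1/8$. Let $\mathcal B$ be a family of $b$-element subsets of $[k]$, called blocks. Assume that each element lies in exactly $r\geq1$ blocks, and that any two elements share at most one block. Put
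\begin{align}
\label{eq:params}
N=\lfloor p/k\rfloor,\qquad n=\Big\lceil\frac{es}{\kappa}\,p^{2/(\kappa r)}\Big\rceil,\qquad T_0=\frac{N}{(5kn^2)^{2b}}.
\end{align}
Form $k$ groups of $N$ features. A feature $j$ in group $g$ has a \emph{tag} $a_j$, consisting of a symbol $a_j(B)\in[n]$ for each block $B\ni g$. We say that $j$ \emph{occupies} the $r$ \emph{cells} $(B,a_j(B))$. The \emph{planted distribution} is generated by the following independent choices.
\begin{itemize}
\item In each group $g$, choose a uniformly random \emph{planted} feature $K_g$. The other features are \emph{decoys}.
\item Choose $z\in[n]^{\mathcal B}$ uniformly, and set $a_{K_g}(B)=z(B)$ for all $g$ and all $B\ni g$.
\item Choose all symbols of all decoys independently and uniformly.
\end{itemize}
The tags are \emph{expanding} if, for every $t\leq s$, any $t$ decoys occupy at least $(1-\kappa)rt$ distinct cells. A \emph{decoy model} is a vector supported on at most $s$ decoys.
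\end{mydef}

The remaining $p-kN$ features will be identically zero. Deleting their weights does not change the predictions or increase the $L_1$ norm, so we ignore them.

We will build training sets in which column $j$ is a function of $a_j$ and of auxiliary randomness that is independent of the choices above. Lemma \ref{lem:hide} has the following consequence for every such construction.
\begin{quote}
$(\ast)$ Suppose that $T_0\geq1$, and that an algorithm makes at most $T_0$ queries and returns an $s$-sparse model. With probability at least $0.99$, the tags are expanding and the output is a decoy model.
\end{quote}

\begin{mydef}
\label{def:noise}
Let $k$ be even, let the blocks be all pairs in $[k]$, and let $0<\gamma\leq1/2$. Given the tags, the \emph{noise-cancelling problem} $D$ generates a sample as follows. Choose, independently and uniformly, a class $y$, a perfect matching $\mathcal M$ of $[k]$, and a sign $\sigma(c)$ for each cell $c$. For a feature $j$ in group $g$, with $B=\{g,g'\}\in\mathcal M$, set
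\begin{align*}
\xi^j=\mathrm{sign}(g'-g)\,\sigma(B,a_j(B)),\qquad x^j=\gamma y+(1-\gamma)\xi^j.
\end{align*}
\end{mydef}

Every feature, planted or not, has class means $\pm\gamma$. The planted features of two matched groups have opposite noise. Hence the model $\beta^\star$ with weight $1/k$ on each planted feature satisfies
\begin{align}
\label{eq:perfect}
{\beta^\star}^Tx=\gamma y\qquad\text{for every sample},
\end{align}
and every training set drawn from $D$ is $(k,\gamma)$-separable.

Our bounds are expressed through
\begin{align*}
T_C(p,k,s)=\Big\lfloor\frac{p^{1-C/k}}{C\,k^5s^8}\Big\rfloor.
\end{align*}
In Definition \ref{def:noise} we have $b=2$ and $r=k-1\geq k/2$. Therefore $T_0=N/(625k^4n^8)$, with $N\geq p/(2k)$ and $n\leq(6s/\kappa)p^{4/(\kappa k)}$. It follows that $T_0\geq T_C(p,k,s)$ when $C$ is large enough in terms of $\kappa$. In the proofs we assume $T_C\geq1$, since otherwise there is nothing to show. We also assume that $k$ is even, since an odd $k$ can be replaced by $k-1$ at the cost of doubling $C$.

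\subsection{A Sharp Threshold for Classification Error}

\begin{theorem}
\label{thm:sharp}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $0<\gamma\leq1/C$, $m\geq(\ln p/\gamma)^C$, $1/m\leq\eps\leq1/C$, and
\begin{align*}
2\leq k\leq s\leq(1-\eta)\,\frac{2\ln(1/\eps)}{\gamma^2}.
\end{align*}
Any quantum algorithm that finds an $s$-sparse model with training error at most $\eps$ on $(k,\gamma)$-separable training sets makes at least $T_C(p,k,s)$ queries. This holds already for independent samples from noise-cancelling problems.
\end{theorem}
\begin{proof}
Take $\kappa=\eta/32$ and $C\geq16/\eta$, and draw $m$ independent samples from $D$. Put $H=\ln(1/\eps)$ and $\theta=\gamma/((1-\gamma)(1-4\kappa))$. Then $\theta\leq\eta/8$ and $\theta^2\leq\gamma^2/(1-3\eta/8)$, so
\begin{align*}
\frac{s\theta^2(1+\theta^2)}{2}\leq\frac{(1-\eta)(1+\eta/64)}{1-3\eta/8}\,H\leq(1-\eta/2)H.
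\end{align*}
In particular, $\theta\sqrt s\leq\sqrt{2H}$. If the tags are expanding, Lemma \ref{lem:noise}(b) shows that every decoy model has
\begin{align*}
\err(\beta)\geq\tfrac1{48}\,\eps^{1-\eta/2}e^{-9\sqrt H}\geq4\eps^{1-\eta/4}.
\end{align*}
The last step holds for $\eps\leq1/C$ with $C$ large.

Since $s\leq2\ln m/\gamma^2$ and $\ln p/\gamma^2\leq m^{2/C}$, the additive term in (F1) is $O(m^{2/C-1}\ln^2m)$. For large $C$ this is at most $m^{\eta/4-1}\leq\eps^{1-\eta/4}$. On the event in (F1), every decoy model therefore has $\herr(\beta)\geq\frac32\eps^{1-\eta/4}>\eps$. By $(\ast)$, an algorithm with at most $T_0$ queries succeeds with probability at most $0.02$.
\end{proof}

\subsection{A Threshold for the Sparse SVM Objective}

\begin{theorem}
\label{thm:svm}
There is an absolute constant $C$ with the following property. Let $0<\lambda\leq1/4$ and $0<\eps\leq1/12$, let $m\geq C\ln(2p)/(\lambda\eps)^2$ be even, and let
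\begin{align*}
2\leq k\leq s\leq(120\lambda\eps)^{-2}.
\end{align*}
Finding an $s$-sparse $\eps$-minimizer of $\hat L$ takes at least $T_C(p,k,s)$ quantum queries, even under the promise that $\hat L$ has a $k$-sparse exact minimizer with zero hinge loss. The same bound holds if, in place of this promise, the samples are drawn independently from a noise-cancelling problem with $\gamma=2\lambda$.
\end{theorem}
\begin{proof}
Take $\kappa=1/8$ and $\gamma=2\lambda$. Draw $m/2$ samples from $D$. With each of them, include the sample that has the same noise $\xi$ and the opposite class. By eq.~(\ref{eq:perfect}), the model $\beta^\star/\gamma$ has zero hinge loss and objective value $1/2$.

For any $\beta$, write $u=\gamma\sum_j\beta_j\leq2\lambda\lVert\beta\rVert_1$ and $W=(1-\gamma)\beta^T\xi$. The two samples that share $\xi$ have margins $u\pm W$. Their average hinge loss is at least $(1-u+|W|)/2$, and also at least $1-u$. After adding $\lambda\lVert\beta\rVert_1$, it is at least
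\begin{align}
\label{eq:pair}
\max\big\{\tfrac12+\tfrac12|W|,\ 1-\lambda\lVert\beta\rVert_1\big\}.
\end{align}
Thus $\min\hat L=1/2$, and the promise holds.

Now let the tags be expanding, and let $\beta$ be a decoy model. If $\lVert\beta\rVert_1\leq1/(4\lambda)$, eq.~(\ref{eq:pair}) gives $L_D(\beta)\geq3/4\geq1/2+3\eps$. Otherwise, eq.~(\ref{eq:pair}) and Lemma \ref{lem:noise}(a) give
\begin{align*}
L_D(\beta)\geq\frac12+\frac{\lVert\beta\rVert_1}{10\sqrt s}\geq\frac12+\frac1{40\lambda\sqrt s}\geq\frac12+3\eps.
\end{align*}
Each half of the training set consists of independent samples from $D$. By (F2), with probability at least $0.98$ we have $|\hat L-L_D|\leq\eps$ on the ball $\lVert\beta\rVert_1\leq1/\lambda$. Outside this ball, $\hat L>1$. Hence no decoy model is an $\eps$-minimizer, and by $(\ast)$ an algorithm with at most $T_0$ queries succeeds with probability at most $0.03$.

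For $m$ independent samples we still have $\min\hat L\leq1/2$, and the preceding paragraph applies with a single use of (F2).
\end{proof}

\section{Limits of Speedup for Special Cases}

\subsection{Truncated Subgaussian Classification Problems}

A problem is $(\Delta,\mu)$-truncated subgaussian \cite[Definition 2]{SA} if some $\beta$ of unit $L_2$ norm has the following property. In each class, the distribution of $v=y\beta^Tx$ is dominated on $(-\infty,1]$ by the normal density with mean $\mu$ and unit variance, and has no mass below $-\Delta$. The sublinear training time in \cite[Theorem 3]{SA} is stated for such problems with $1+8\ln p$ non-zero weights in $\beta$, with $m=O(p)$, and with suitable $\Delta$ and $\mu$.

\begin{corollary}
\label{cor:subg}
Let $p\to\infty$ and $m=p$, and let $k$ be the largest even integer not exceeding $1+8\ln p$. There is a family of problems, each $(\Delta,\mu)$-truncated subgaussian for all $\Delta>0$ and $\mu>1$ with a $k$-sparse underlying vector, on which the following hold.
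\begin{itemize}
\item[(a)] A perfect separator of the training set with $\lceil(1+\eta)\frac k2\ln p\rceil$ features can be found in quantum time $\tilde O(\sqrt p)$. Finding one with at most $(1-\eta)\frac k2\ln p$ features takes $\tilde\Omega(p)$ queries.
\item[(b)] For $\lambda=1/\sqrt k$ and $1/\poly(\log p)\leq\eps\leq1/120$, finding an $\eps$-minimizer of $\hat L$ with at most $k/(120\eps)^2$ features takes $\tilde\Omega(p)$ queries.
\end{itemize}
\end{corollary}
\begin{proof}
Use noise-cancelling problems with $\gamma=2/\sqrt k$. The vector $\sqrt k\beta^\star$ has unit $L_2$ norm, and by eq.~(\ref{eq:perfect}) it gives $v=2$ on every sample. There is no mass in $(-\infty,1]$, so both tail conditions hold. For polylogarithmic $s$ we have $T_C(p,k,s)=\tilde\Omega(p)$, because $p^{C/k}=O(1)$. Part (a) follows from Theorems \ref{thm:upper}(a) and \ref{thm:sharp} with $\eps=1/p$. Part (b) follows from Theorem \ref{thm:svm}.
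\end{proof}

Thus the time bound $\tilde O(\sqrt{m+p}\,\poly(1/\eps))$ of \cite{SA} cannot be combined with an output size of $\poly(k,\log p)$ that is independent of $\eps$, whichever solver is used.

\subsection{Tightness and Comparison with Classical Training}

Consider a $(k,\gamma)$-separable training set and a random subsample of size $m'=\tilde O(k/\eps)$. By (F1), applied to the uniform distribution on the training set, every $k$-sparse model that separates the subsample has training error below $\eps$. A classical algorithm can read the subsample with $\tilde O(kp/\eps)$ queries and find such a model by exhaustive search. Likewise, by (F2), $\tilde O(p/(\lambda\eps)^2)$ classical queries give a $k$-sparse $\eps$-minimizer under the promise of Theorem \ref{thm:svm}. These are bounds on queries only, as the search is not efficient.

Suppose now that $k=\Omega(\log p)$, and that $1/\gamma$, $1/\lambda$ and $1/\eps$ are polylogarithmic in $p$. Below the thresholds, the classical and quantum query complexities are then both $\tilde\Theta(p)$, and no polynomial speedup remains.

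For constant $k$, a quantum walk finds $k$ columns with any prescribed joint property using $O(p^{k/(k+1)})$ column queries \cite{Amb,CE}. Reading a column of the subsample costs $m'$ queries. For the SVM objective, we add a binary search on the objective value. So, for $m\leq p$ and all other parameters fixed, the exponent of $p$ below the thresholds lies between $1-C/k$ and $1-1/(k+1)$. Above them it is $1/2$, by Theorem \ref{thm:upper} and the lower bound for search.

\subsection{Lasso}

The Lasso minimizes the mean squared error of $\beta^Tx_i$, against responses in $[-1,1]$, subject to $\lVert\beta\rVert_1\leq1$. Chen and de Wolf \cite{CdW} find an $O(1/\eps)$-sparse $\eps$-minimizer in quantum time $\tilde O(\sqrt p/\eps^2)$. The size of their output is optimal for algorithms of that speed.

\begin{corollary}
\label{cor:lasso}
There is an absolute constant $C$ such that, for $2\leq k\leq s\leq1/(150\eps)$ and $m\geq C\ln(2p)/\eps^2$, finding an $s$-sparse $\eps$-minimizer of the Lasso takes at least $T_C(p,k,s)$ quantum queries. This holds even if a feasible $k$-sparse model has zero loss.
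\end{corollary}
\begin{proof}
Sample from $D$ with $\gamma=1/2$ and $\kappa=1/8$, and use the responses $y_i/2$. The model $\beta^\star$ has zero loss. For expanding tags, Lemma \ref{lem:noise}(a) shows that a feasible decoy model has expected loss
\begin{align*}
\frac14\Big(1-\sum_j\beta_j\Big)^2+\frac14\E(\beta^T\xi)^2\geq\frac{(1-\lVert\beta\rVert_1)^2}{4}+\frac{\lVert\beta\rVert_1^2}{25s}\geq\frac1{50s}\geq3\eps.
\end{align*}
By (F2), with probability at least $0.99$ all such models have empirical loss at least $2\eps$. Now apply $(\ast)$.
\end{proof}

\subsection{Disjunctions and Set Cover}

For Boolean features, finding a short disjunction that is true on all samples is the set cover problem. Samples are elements, features are sets, and $x_i^j=1$ indicates membership. Feige \cite{Feige} showed, under a complexity assumption, that the greedy ratio $\ln m$ is the limit of polynomial-time approximation. It is also the limit of square-root quantum query complexity.

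\begin{theorem}
\label{thm:cover}
Consider $p$ sets on $m=p$ elements, with the promise that $k$ of the sets form a cover. A cover of size $\lceil(1+\eta)k\ln p\rceil$ can be found in quantum time $\tilde O(\sqrt p\,\poly(k))$. For some $k=\Theta(\log^2p)$, finding a cover of size at most $(1-\eta)k\ln p$ takes $\tilde\Omega(p)$ quantum queries.
\end{theorem}
\begin{proof}
For the upper bound, simulate the greedy algorithm. In each round, some set contains a $1/k$ fraction of the uncovered elements. Use Grover search to draw $\tilde O(k^2)$ random uncovered elements, stopping if there are none. Maximum finding then returns a set that contains a $(1-\eta/4)/k$ fraction of all uncovered elements. Since $(1+\eta)(1-\eta/4)>1$, none remain after the stated number of rounds.

For the lower bound, let $p$ be large, $b=\lceil4/\eta\rceil$, and $k=bq$ for a prime $q\in[\ln^2p,2\ln^2p]$. Identify $[k]$ with $[b]\times\mathbb F_q$. As blocks take the $q^2$ lines $\{(t,c_0+c_1t):t\in[b]\}$. Each point lies on $r=q$ lines, and two points share at most one. Put $s=\lfloor(1-\eta)k\ln p\rfloor$ and $\kappa=q/(bs)\leq1/8$. Then $2/(\kappa r)\leq2b^2/\ln p$. By eq.~(\ref{eq:params}), $n$ is polylogarithmic and $T_0=\tilde\Omega(p)$.

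Generate each element independently by choosing a uniform block $B$ and a uniform map $\tau:[n]\to B$. A set $j$ in group $g$ contains the element if $g\in B$ and $\tau(a_j(B))=g$. The planted sets form a cover, because the element belongs to $K_g$ for $g=\tau(z(B))$.

Fix expanding tags and a collection of at most $s$ decoys. Let $s_B$ be the number of these decoys whose group lies in $B$, so that $\sum_Bs_B\leq qs$. By expansion, two of them share a symbol in at most $\kappa qs=q^2/b$ blocks. In any other block $B$, they all miss the element with probability $(1-1/b)^{s_B}$. By Jensen's inequality and $1-1/b\geq e^{-1/(b-1)}$, they all miss a random element with probability at least
\begin{align*}
\Big(1-\frac1b\Big)\exp\Big(-\frac{s}{k(1-1/b)^2}\Big)\geq\frac12\,p^{-(1-\eta/2)}.
\end{align*}
The probability that some such collection covers all $p$ elements is at most $(p+1)^s\exp(-p^{\eta/2}/2)=o(1)$. The theorem follows from $(\ast)$.
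\end{proof}

\section{Complexity Analysis for Problems with Planted Features}
\label{sec:lemmas}

It remains to prove that decoy models are noisy, and that a fast quantum algorithm returns a decoy model.

\subsection{Noise in Decoy Models}

\begin{lemma}
\label{lem:expand}
Under the planted distribution, the tags are expanding with probability at least $1-2/p$.
\end{lemma}
\begin{proof}
Condition on the planted positions, fix $t\leq s$ decoys, and reveal their $rt$ symbols one by one. Each lands in a cell occupied by an earlier one with conditional probability at most $s/n$. With $\ell=\lceil\kappa rt\rceil$, the probability of at least $\ell$ repetitions is at most
\begin{align*}
\binom{rt}{\ell}\Big(\frac sn\Big)^\ell\leq\Big(\frac{es}{\kappa n}\Big)^\ell\leq p^{-2t}.
\end{align*}
There are at most $p^t$ choices of the decoys, and $\sum_{t\geq1}p^{-t}\leq2/p$.
\end{proof}

Expansion limits how much noise can cancel. The first step of the next proof is the argument of Berinde et al.\ \cite{BGIKS} that expanders preserve the $L_1$ norm of sparse vectors.

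\begin{lemma}
\label{lem:noise}
In a noise-cancelling problem with expanding tags, every decoy model $\beta$ satisfies the following.
\begin{itemize}
\item[(a)] $\E|\beta^T\xi|\geq\frac25\lVert\beta\rVert_1/\sqrt s$.
\item[(b)] If $\theta=\gamma/((1-\gamma)(1-4\kappa))\leq1/2$, then $\err(\beta)\geq\frac1{48}\exp\big(-\frac12s\theta^2(1+\theta^2)-6\theta\sqrt s\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\beta\neq0$. Number the features in its support so that $|\beta_1|\geq|\beta_2|\geq\cdots$. Let $c_j$ count the cells of feature $j$ that are also occupied by an earlier feature. Expansion gives $\sum_{j\leq t}c_j\leq\kappa rt$ for every $t$. Summation by parts then gives $\sum_jc_j|\beta_j|\leq\kappa r\lVert\beta\rVert_1$.

Given $\mathcal M$, each feature takes its noise from one cell. Hence $\beta^T\xi=w^T\sigma$ for an $s$-sparse vector $w=w(\mathcal M)$ indexed by cells, with $\lVert w\rVert_1\leq\lVert\beta\rVert_1$. Call a feature \emph{late} if an earlier feature takes its noise from the same cell. The triangle inequality in each cell gives $\lVert w\rVert_1\geq\lVert\beta\rVert_1-2\sum_{j\text{ late}}|\beta_j|$. The partner of any group under $\mathcal M$ is uniform, so $j$ is late with probability $c_j/r$. Therefore
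\begin{align}
\label{eq:rip}
\E\lVert w\rVert_1\geq(1-2\kappa)\lVert\beta\rVert_1.
\end{align}

We will use a standard fourth-moment estimate. Let $Z\not\equiv0$ be a sum of independent centered variables $Z_i$ with $\E Z_i^4\leq3(\E Z_i^2)^2$. Then $\E Z^4\leq3(\E Z^2)^2$. H\"older's inequality gives $\E Z^2\leq(\E|Z|)^{2/3}(\E Z^4)^{1/3}$, and Cauchy--Schwarz gives $\frac12\E|Z|=\E\max(Z,0)\leq(\E Z^2\Pr[Z>0])^{1/2}$. Hence
\begin{align}
\label{eq:four}
\E|Z|\geq\sqrt{\E Z^2/3},\qquad\Pr[Z>0]\geq1/12.
\end{align}

(a) By eq.~(\ref{eq:four}), $\E_\sigma|w^T\sigma|\geq\lVert w\rVert_2/\sqrt3\geq\lVert w\rVert_1/\sqrt{3s}$. Combine this with eq.~(\ref{eq:rip}), $\kappa\leq1/8$, and $3/(4\sqrt3)>2/5$.

(b) By eq.~(\ref{eq:rip}) and Markov's inequality, $\lVert w\rVert_1\geq(1-4\kappa)\lVert\beta\rVert_1$ with probability at least $1/2$. Fix such a matching. Since $y\beta^Tx\leq\gamma\lVert\beta\rVert_1+(1-\gamma)yw^T\sigma$, the sample is misclassified whenever $-yw^T\sigma\geq\theta\lVert w\rVert_1$. After flipping signs and padding with zeros, this event becomes
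\begin{align*}
Z=\sum_{i=1}^s|w_i|(\zeta_i-\theta)\geq0
\end{align*}
for independent uniform signs $\zeta_1,\dots,\zeta_s$.

Consider instead independent signs with mean $\theta$. Then $\zeta_i-\theta$ has variance $1-\theta^2$ and fourth moment $(1-\theta^2)(1+3\theta^2)\leq3(1-\theta^2)^2$. By eq.~(\ref{eq:four}) and Chebyshev's inequality, the event
\begin{align*}
\mathcal E=\Big\{Z\geq0,\ \sum_i\zeta_i\leq\theta s+5\sqrt s\Big\}
\end{align*}
has probability at least $1/12-1/25>1/24$ under the biased distribution. On $\mathcal E$, the density of the biased distribution with respect to the uniform one is
\begin{align*}
(1-\theta^2)^{s/2}\exp\Big(\mathrm{artanh}(\theta)\sum_i\zeta_i\Big)\leq\exp\Big(\tfrac12s\theta^2(1+\theta^2)+6\theta\sqrt s\Big),
\end{align*}
where we used $\mathrm{artanh}(\theta)\leq\theta+\theta^3/2$ for $\theta\leq1/2$. Dividing $1/24$ by this bound and multiplying by $1/2$ proves the claim.
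\end{proof}

\subsection{The Cost of Finding a Planted Feature}

We work in the general setting of Definition \ref{def:tags}. Fix the auxiliary randomness, so that the input depends only on the tags $a=(a_j)$. After deferring measurements, the state of a $T$-query algorithm evolves as
\begin{align*}
\psi_{t+1}(a)=U_{t+1}O(a)\psi_t(a),
\end{align*}
where $O(a)$ is the query, and the unit vector $\psi_0$ and the unitaries $U_t$ do not depend on $a$. Let $Q_j$ project onto the states that query feature $j$. We use only one property of the unitary $O$: the matrix $Q_jO(a)$ depends on $a_j$ alone, and $(I-\sum_jQ_j)O(a)$ does not depend on $a$.

Write $\E_0$ and $\Pr_0$ for the uniform distribution on all tags, with nothing planted. For a vector-valued function of $a$, let $A_j$ be the operator that averages over $a_j$. The Efron--Stein decomposition is
\begin{align*}
\psi=\sum_S\psi^S,\qquad\psi^S=\prod_{j\in S}(I-A_j)\prod_{j\notin S}A_j\,\psi,
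\end{align*}
where $S$ ranges over sets of features. The component $\psi^S$ depends only on the tags in $S$, and has mean zero in each of them. By induction, $\psi_t$ is a sum of functions that each depend on at most $t$ tags. Hence $\psi_t^S=0$ for $|S|>t$.

Let $K=\{K_1,\dots,K_k\}$, and let $K_J=\{K_g:g\in J\}$ for $J\subseteq[k]$. We sort the components by the planted features they involve:
\begin{align*}
P_J\psi=\prod_{g\in J}(I-A_{K_g})\prod_{g\notin J}A_{K_g}\,\psi=\sum_{S:\,S\cap K=K_J}\psi^S.
\end{align*}
For a vector-valued function $\varphi$ of $K$ and $a$, put $\pn{\varphi}=(\E\lVert\varphi(K,a)\rVert^2)^{1/2}$, with the expectation taken under the \emph{planted} distribution. This seminorm is preserved by pointwise unitaries and is not increased by pointwise projectors. The operators $P_J$ need not be contractions for it, because the planted tags are dependent. The next lemma bounds their effect on the states of the algorithm.

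\begin{lemma}
\label{lem:comp}
Let $d$ be the largest integer with $n^d\leq\sqrt N$, and let $\rho=5(T/N)^{1/(2b)}$. For all $t\leq T$ and all $J\subseteq[k]$ with $1\leq|J|\leq d+1$, we have $\pn{P_J\psi_t}\leq\rho^{|J|}$.
\end{lemma}
\begin{proof}
Write $\psi=\psi_t$ and $h=|J|$. By orthogonality of the components,
\begin{align*}
\pi(S,a)={\Pr}_0[a]\,\lVert\psi^S(a)\rVert^2
\end{align*}
is a probability distribution, supported on $|S|\leq T$. One may think of $S$ as the set of features that the algorithm has read.

\emph{Step 1: the set $S$ cannot favor particular tags by much.} For a set $F$ of features, the function $\sum_{S\supseteq F}\psi^S=\prod_{j\in F}(I-A_j)\psi$ has norm at most $2^{|F|}$ at every $a$. Two distinct sets containing $F$ differ outside $F$. Thus, for any fixed tags on $F$, the terms of this sum are orthogonal in expectation over the other tags. For every event $\mathcal E$ determined by the tags on $F$, it follows that
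\begin{align}
\label{eq:spread}
\pi(F\subseteq S\text{ and }\mathcal E)\leq4^{|F|}\,{\Pr}_0[\mathcal E].
\end{align}

\emph{Step 2: change of measure.} For $g\in J$, let $\mathcal B_g$ be the set of blocks that contain $g$ and another element of $J$. Two elements share at most one block, so $r_g=|\mathcal B_g|\leq h-1\leq d$. For a feature $j$ in group $g\in J$ and for $z\in[n]^{\mathcal B}$, put
\begin{align*}
\chi_j(z)=n^{r_g}\,\mathbf 1\big[a_j(B)=z(B)\text{ for all }B\in\mathcal B_g\big].
\end{align*}
Fix $K$. The function $P_J\psi$ does not depend on the tags in $K\setminus K_J$. Under the planted distribution, all the other tags have joint density $\Lambda=\E_z\prod_{g\in J}\chi_{K_g}(z)$ with respect to the uniform distribution, where $z$ is uniform. Indeed, a symbol of $K_g$ in a block outside $\mathcal B_g$ is shared with no other member of $K_J$, so it is uniform and independent of the rest.

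The density $\Lambda$ depends only on the tags in $K_J$. Two distinct sets with $S\cap K=K_J$ differ outside $K$, so their components remain orthogonal when weighted by $\Lambda$. Consequently,
\begin{align}
\pn{P_J\psi}^2&=\E_K\sum_{S:\,S\cap K=K_J}\E_0\big[\Lambda\lVert\psi^S\rVert^2\big]
\leq\E_\pi\E_K\big[\mathbf 1[K_J\subseteq S]\,\Lambda\big]
=\E_\pi\E_z\prod_{g\in J}f_g(z),\label{eq:change}
\end{align}
where $f_g(z)=\frac1N\sum_j\chi_j(z)$, with the sum over the features of $S$ in group $g$. The last equality uses the independence of the positions $K_g$.

\emph{Step 3: bounding the product.} Fix $(S,a)$. We have $\E_zf_g\leq T/N$, and each coordinate $z(B)$ affects at most $b$ of the functions $f_g$. Put $M=\max\{1,\max_{g,z}f_g(z)\}$. By (F3),
\begin{align}
\label{eq:finner}
\E_z\prod_{g\in J}f_g(z)\leq\big(M^{b-1}T/N\big)^{h/b}\leq M^h(T/N)^{h/b}.
\end{align}

It remains to bound $\E_\pi M^h$. Fix $g$ and $z$, and put $\nu=N/n^{r_g}\geq\sqrt N$ and $\ell=\lceil22\nu\rceil$. If $f_g(z)\geq22$, then $S$ contains $\ell$ features of group $g$ that agree with $z$ on $\mathcal B_g$. By eq.~(\ref{eq:spread}), this has probability at most
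\begin{align*}
\binom N\ell\big(4n^{-r_g}\big)^\ell\leq(4e\nu/\ell)^\ell\leq2^{-22\sqrt N}.
\end{align*}
There are at most $h\sqrt N$ choices of $g$ and of the restriction of $z$ to $\mathcal B_g$. Also, $M\leq\sqrt N$ always. Hence
\begin{align*}
\E_\pi M^h\leq22^h+h\,N^{(h+1)/2}\,2^{-22\sqrt N}\leq22^h+1\leq23^h.
\end{align*}
For the middle inequality, put $\omega=\log_2\sqrt N\geq0$, so that $h\leq\omega+1$. The binary logarithm of the second term is then at most $\omega^2+4\omega-22\cdot2^\omega<0$.

Equations (\ref{eq:change}) and (\ref{eq:finner}) now give $\pn{P_J\psi}^2\leq23^h(T/N)^{h/b}\leq\rho^{2h}$.
\end{proof}

Lemma \ref{lem:comp} says nothing about components that involve many planted features. We control their sum by observing that one query changes the number of planted features in a component by at most one.

\begin{lemma}
\label{lem:hide}
Suppose that a quantum algorithm makes $T\leq T_0$ queries and outputs a set of at most $s$ features. Under the planted distribution, this set contains a planted feature with probability at most $2s/N+8/n^4$. In particular, $(\ast)$ holds.
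\end{lemma}
\begin{proof}
The bound on $T$ gives $k\rho\leq n^{-2}$. Let $\Pi=\sum_{|J|\leq d}P_J$, and regard $O$ as the operator that multiplies a function of $a$ by $O(a)$. The constant matrices $U_t$ and $Q_j$ commute with every $P_J$, and $Q_jO$ commutes with $A_{j'}$ for all $j'\neq j$. Thus only the terms $Q_{K_g}O$ of $O$ can fail to commute with $\Pi$.

For $g\notin J$, the sum $P_J+P_{J\cup\{g\}}$ does not involve $A_{K_g}$. Hence $Q_{K_g}O$ commutes with
\begin{align*}
\sum_{J\not\ni g,\ |J|\leq d}\big(P_J+P_{J\cup\{g\}}\big)=\Pi+\sum_{J\ni g,\ |J|=d+1}P_J.
\end{align*}
Summing over $g$, and writing $Q_{K_J}$ for the projector $\sum_{g\in J}Q_{K_g}$, we obtain
\begin{align}
\label{eq:comm}
\Pi O-O\Pi=\sum_{|J|=d+1}Q_{K_J}\,(OP_J-P_JO).
\end{align}

Let $\delta_t=(I-\Pi)\psi_t$. Then $\delta_0=0$ and $\delta_{t+1}=U_{t+1}\big(O\delta_t-(\Pi O-O\Pi)\psi_t\big)$. Also, $U_{t+1}P_JO\psi_t=P_J\psi_{t+1}$. Equation (\ref{eq:comm}) and Lemma \ref{lem:comp} therefore give
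\begin{align*}
\pn{\delta_{t+1}}-\pn{\delta_t}\leq\sum_{|J|=d+1}\big(\pn{P_J\psi_t}+\pn{P_J\psi_{t+1}}\big)\leq2(k\rho)^{d+1}\leq2n^{-2(d+1)}\leq\frac2N.
\end{align*}
The last step uses the maximality of $d$. Adding the components with $1\leq|J|\leq d$, and using $n\geq2$, we get
\begin{align}
\label{eq:close}
\pn{\psi_T-P_\emptyset\psi_T}\leq\frac{2T}{N}+(1+\rho)^k-1\leq\frac2{n^2}.
\end{align}

Let $V_K$ project onto the outputs that contain a member of $K$. The function $P_\emptyset\psi_T$ is the average of $\psi_T$ over the tags in $K$. It depends only on $K$ and the decoy tags, which are uniform. By Jensen's inequality,
\begin{align*}
\pn{V_KP_\emptyset\psi_T}^2\leq\E_K\E_0\lVert V_K\psi_T\rVert^2\leq s/N.
\end{align*}
The second inequality holds because, with nothing planted, the output is independent of $K$. Together with eq.~(\ref{eq:close}), this bounds the probability in the statement by
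\begin{align*}
\pn{V_K\psi_T}^2\leq\big(\sqrt{s/N}+2/n^2\big)^2\leq2s/N+8/n^4.
\end{align*}

The bound holds for each value of the auxiliary randomness, and so also on average. If $T_0\geq1$, then $p\geq N\geq n^8$ and $n\geq21s$, which gives $2s/N+8/n^4+2/p<0.01$. Applying the bound to the support of the returned model, and adding Lemma \ref{lem:expand}, proves $(\ast)$.
\end{proof}

\section{Related Work}

The closest lower bound for $L_1$-regularized learning is the $\Omega(\sqrt p/\eps^{1.5})$ bound of Chen and de Wolf \cite{CdW} for the Lasso. Li, Chakrabarti and Wu \cite{LCW} prove an $\Omega(\sqrt m+\sqrt p)$ bound for classification with a Euclidean margin. Neither result restricts the size of the output. For Sparse SVM, Theorem \ref{thm:upper}(b) shows that without such a restriction the exponent of $p$ cannot exceed $1/2$ at fixed $\lambda$ and $\eps$.

Freund \cite{Freund} showed that order $\ln(1/\eps)/\gamma^2$ weak hypotheses are needed in a majority vote when an adversary supplies them. Gr{\o}nlund, Larsen and Mathiasen \cite{GLM} construct data sets on which no short vote has a near-optimal margin. In our instances a short, perfect vote exists among features that the learner can query freely, and the obstacle is the cost of finding it. Quantum boosting algorithms \cite{AM,IdW,ACNW} reduce the cost of each round, and Abbas et al.\ \cite{ACNW} ask whether the number of rounds can be reduced too. Theorem \ref{thm:sharp} limits the number of distinct hypotheses in the final vote when the hypotheses are the columns of a data matrix. It does not address the number of calls to an abstract weak learner.

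Computational hardness of finding sparse solutions is known under complexity assumptions, for set cover \cite{LY,Feige} and for sparse regression \cite{FKT,LMW}. Such results do not bound the number of queries. Our gadgets, in which features with equal symbols complement one another, adapt the set systems of Lund and Yannakakis \cite{LY} and the partition systems of Feige \cite{Feige}.

Belovs and \v Spalek \cite{BS} proved the $\Omega(p^{k/(k+1)})$ quantum lower bound for $k$-sum. Ambainis, Kokainis and Vihrovs \cite{AKV} recently reproved it by expanding the state into differences over subsets of the planted positions. Our decomposition into the terms $P_J\psi$, and the recursion in Lemma \ref{lem:hide}, are close to theirs. The distribution $\pi$ in Lemma \ref{lem:comp} corresponds to measuring the database of Zhandry's compressed oracle \cite{Zhandry}.

Both $k$-sum proofs use the fact that every proper subset of the planted entries is uniform. The tight bounds for $k$-distinctness \cite{Belovs,AKV} allow dependent pairs, but their exponent is below $3/4$. The new step here is Lemma \ref{lem:comp}, which combines eq.~(\ref{eq:spread}) with Finner's inequality. It gives an almost linear bound even though every pair of planted features in a noise-cancelling problem is dependent.

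\end{document}
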